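# Bridges between shapes degenerate in the limit of exact matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunita flows are a standard model for randomly evolving shapes, and they can be conditioned on a noisy observation of a target shape. One expects a bridge to the target to emerge as the noise vanishes, or as the number of landmarks grows. We prove that it does not. For Sobolev kernels, including Matérn kernels of smoothness $\nu>1$, the conditioned processes have no limit point for *any* target at finite deformation distance, even the initial shape itself. Under vanishing noise they jump at time zero, and the time they spend as shapes of bounded distortion tends to zero. An $m$-dimensional shape ends within $\varepsilon$ of the target with log-probability of order $-\varepsilon^{-2m/(2\nu+m)}$, instead of the Gaussian order $-\varepsilon^{-m/\nu}$. Exact landmark bridges also diverge, and we find the asymptotics of their likelihood. For smooth kernels, including the Gaussian kernel, the conditioned flows diverge for a generic smooth target.

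## 1 Introduction

An elliptic diffusion in finite dimensions can be conditioned to end at a given point. Its bridge is the limit of conditioning on a small ball, or on an observation with small noise. Baker et al. [2024] constructed these two approximations for non-linear processes in infinite dimensions. Their motivation was a stochastic version of large deformation diffeomorphic metric mapping (LDDMM): a random path of diffeomorphisms that carries one given shape to another and does not depend on a discretisation. This leaves the question of whether the approximations converge to a process that reaches the target.

This paper shows that they do not. The cause is that a flow can change the amount of noise that a shape receives. On a very small shape the velocity field is almost affine, so it adds almost no fine detail. A shape that has to end near a regular target can therefore avoid most of the noise by shrinking at once, waiting, and expanding at the last moment.

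A rough count gives the exponent. Suppose the shape spends a time $\tau$ at full size. The fast motion costs $1/\tau$ in log-probability, and keeping the remaining noise below $\varepsilon$ costs $(\sqrt\tau/\varepsilon)^{m/\nu}$. The two costs balance at $1/\tau=\varepsilon^{-2m/(2\nu+m)}$. We prove that no strategy has a better order, and that every strategy of this order makes the shape degenerate.

In evolutionary biology, bridges represent the unobserved shapes along a branch of a phylogeny. Our results show that, for smooth outlines, these reconstructions do not stabilise as the matching becomes exact.

## 2 Related work and contributions

### 2.1 Related work

Baker et al. [2024] derive Doob's $h$-transform for a fixed set of positive probability or a fixed noise level. We study the limit of these conditionings, so our results do not contradict their theorem. Landmark bridges are developed by Arnaudon et al. [2022]. They are used with Kunita flows for phylogenetic inference by Sommer et al. [2025], who work with Gaussian and Matérn kernels, and by Yang et al. [2026]. For linear equations in Hilbert space, exact bridges are constructed by Goldys and Maslowski [2008].

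Budhiraja et al. [2010] prove large deviations for flows when the noise of the *flow* tends to zero. Here that noise is fixed. Baxendale and Dimitroff [2009] use a change of drift to show that isotropic flows shrink sets with positive probability. Our lower bound makes this idea quantitative and combines it with a multiscale version of the guiding drift of Delyon and Hu [2006]. Gaussian small ball rates are determined by metric entropy [Kuelbs and Li, 1993], and exponents that balance two costs also occur for iterated processes [Aurzada and Lifshits, 2009].

Related effects are known for point estimates in Gaussian process regression. The fitted variance tends to zero when the data lie in the reproducing kernel Hilbert space [Karvonen et al., 2020], and learned feature maps can collapse in order to reduce a log-determinant [van Amersfoort et al., 2021]. We know of no earlier theorem of this kind for the conditional law of a stochastic flow.

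### 2.2 Contributions

1. For Sobolev kernels and every target at finite LDDMM distance, we find the sharp order of the matching probability and prove that the conditioned processes degenerate (Theorem 5.1).
2. For the same targets, we prove that exact landmark bridges diverge, and we compute their log-likelihood to leading order (Theorem 5.5).
3. For smooth kernels, we prove divergence for a generic smooth target (Theorem 5.7).
4. We introduce a sliding inequality, which bounds matching probabilities by moving landmarks along the shape (Lemma 5.3).

## 3 Problem statement

Let $K(x)=\int_{\mathbb R^d}e^{i\xi\cdot x}S(\xi)\,d\xi$, with $S$ even, positive and integrable. Let $(\mathcal U,\|\cdot\|)$ be the Hilbert space of vector fields with reproducing kernel $K(x-y)I_d$, and let $W$ be a cylindrical Wiener process on $\mathcal U$. The Kunita flow solves
$$d\varphi_t(x)=W(dt,\varphi_t(x)),\qquad \varphi_0=\mathrm{id},\qquad t\in[0,T].\tag{1}$$
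This is the shape SDE of Baker et al. [2024] with a translation invariant kernel $k$ and $K=k*k$. We consider two classes of kernels.

**Assumption 3.1** (Sobolev kernel). For some $\nu>1$, the function $S(\xi)(1+|\xi|)^{2\nu+d}$ is bounded above and bounded away from zero.

**Assumption 3.2** (Smooth kernel). $S$ has finite moments of all orders.

The maps $\varphi_t$ are $C^1$ diffeomorphisms in the first case and $C^\infty$ diffeomorphisms in the second [Kunita, 1990]. Assumption 3.1 is in force except in Sections 5.3 and A.7. Under it, $\mathcal U=H^s(\mathbb R^d,\mathbb R^d)$ with $s=\nu+d/2$, with equivalent norms.

The initial shape is a compact connected smooth submanifold $M\subset\mathbb R^d$ of dimension $1\le m\le d$, possibly with boundary. Let $\mu$ be its normalised volume and $H=L^2(\mu;\mathbb R^d)$. The shape process is $X_t=\varphi_t|_M$.

The target is $V=g|_M$, where $g$ is the time-one flow of a vector field in $L^2([0,1];\mathcal U)$. These are exactly the targets at finite LDDMM distance. They include all smooth embeddings isotopic to the inclusion.

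Landmarks $x_1,\dots,x_n\in M$ may depend on $n$ and are *quasi-uniform*: their separation and their covering radius are both of order $n^{-1/m}$. We write $\mu_n$ for their empirical measure. The norm $\|\cdot\|_n$ is that of $L^2(\mu_n)$, and we also apply it to configurations in $\mathbb R^{dn}$.

**Problem 3.1** (Vanishing tolerance). Let $d\mathbb Q=w\,d\mathbb P/\mathbb E[w]$, with one of the weights below. Does the law of $X$ under $\mathbb Q$ converge as $N\to\infty$?

| Conditioning | Weight $w$ | Scale $N$ |
|---|---|---|
| (a) Ball | $\mathbf 1\{\lVert X_T-V\rVert_H\le\varepsilon\}$ | $\varepsilon^{-2m/(2\nu+m)}$ |
| (b) Noisy shape | $\exp(-\lVert X_T-V\rVert_H^2/2\sigma)$ | $\sigma^{-m/(2\nu+2m)}$ |
| (c) Noisy landmarks, $m\le2$, $\sigma_0$ fixed | $\exp(-n\lVert X_T-V\rVert_n^2/2\sigma_0)$ | $(n/\sigma_0)^{m/(2\nu+2m)}$ |

Cases (a) and (b) are the two conditionings of Baker et al. [2024].

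The landmarks $z_t=(X_t(x_j))_j$ form an elliptic diffusion on configurations of distinct points, with a continuous transition density $p_t$. Put $\mathbf x=(x_j)_j$ and $\mathbf y=(V(x_j))_j$. The exact landmark bridge $\mathbb Q_n$ has density $p_{T-t}(z_t,\mathbf y)/p_T(\mathbf x,\mathbf y)$ on $\mathcal F_t$, for $t<T$.

**Problem 3.2** (Exact landmarks). Do the bridges $\mathbb Q_n$ converge as $n\to\infty$?

Constants $c,C>0$ may change from line to line. They may depend on $K,M,V,T$ and the quasi-uniformity constants. We fix $\beta$ with $0<2\beta<\min(1,\nu-1)$, write $B_\rho$ for the closed ball of radius $\rho$ about $0$, and set
$$\varepsilon_N=N^{-1/2-\nu/m}.$$

## 4 Background

### 4.1 Change of drift

Let $u$ be an adapted $\mathcal U$-valued process with $\int_0^T\|u_t\|^2dt\le\kappa$ almost surely. Let $\varphi^u$ be the flow driven by $W+\int u\,dt$. For every measurable set $A$ of paths,
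$$\mathbb P(\varphi^u\in A)^2\le e^{\kappa}\,\mathbb P(\varphi\in A).\tag{2}$$
Indeed, Girsanov's density $Z$ satisfies $\mathbb P(\varphi\in A)=\mathbb E[Z;\varphi^u\in A]$ and $\mathbb E[Z^{-1}]\le e^\kappa$. The Cauchy–Schwarz inequality then gives (2).

### 4.2 Sobolev diffeomorphisms

Let $\mathcal D^s$ be the set of $C^1$ diffeomorphisms in $\mathrm{id}+H^s$. Since $s>d/2+1$, it is open in $\mathrm{id}+H^s$ and is a topological group. Its identity component consists of the time-one flows of fields in $L^2([0,1];H^s)$. The operators $h\mapsto h\circ Y$ are bounded on $H^s$, locally uniformly in $Y\in\mathcal D^s$. See Bruveris and Vialard [2017, Section 2, Lemma 2.2 and Section 8].

It follows that there is a polygonal path $(G_t)_{t\in[0,1]}$ in $\mathcal D^s$ from $\mathrm{id}$ to $g$. By compactness there is $\eta>0$ such that, whenever $\|Y-G_t\|\le\eta$ for some $t$,
$$Y\in\mathcal D^s,\qquad \|h\circ Y\|+\|h\circ Y^{-1}\|\le C\|h\|\quad\text{for all }h\in\mathcal U.\tag{3}$$

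### 4.3 Short times and interpolation

The next two estimates are of a standard type. They are proved in Appendix A.1.

**Lemma 4.1.** *Fix $\rho>0$. For small $\delta$,*
$$\mathbb P\Big(\sup_{t\le\delta}\|\varphi_t-\mathrm{id}\|_{C^{1,\beta}(B_\rho)}>\tfrac12\Big)\le e^{-c/\delta}.$$
*Given $A,b>0$, there is $R$ such that, for large $N$, the following holds with probability at least $1-e^{-AN}$: for all $t\le b/N$, both $\varphi_t$ and $\varphi_t^{-1}$ have norm at most $R$ in $C^{1,\beta}(B_\rho)$.*

**Lemma 4.2.** *(i) Let $z_1,\dots,z_k\in\mathbb R^d$ have mutual distances at least $r$, where $r\le1$. For $v_1,\dots,v_k\in\mathbb R^d$ there is $v\in\mathcal U$, continuous in these data, with $v(z_j)=v_j$ and $\|v\|^2\le Cr^{-2\nu}\sum_j|v_j|^2$.*

*(ii) There are finite sets $Z_0\subset Z_1\subset\dots\subset\mathbb R^d$ with $|Z_j|\le C2^{jm}$ such that the orthogonal projection $\Pi_j$ onto $\mathrm{span}\{K(\cdot-z)v:z\in Z_j,\ v\in\mathbb R^d\}$ satisfies*
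$$|h(x)-\Pi_jh(x)|\le C2^{-j\nu}\|h\|\qquad\text{for }x\in M\cup V(M).\tag{4}$$

## 5 Results

We treat Problem 3.1 first, then Problem 3.2, and finally smooth kernels.

### 5.1 Vanishing tolerance

A map $f$ is *$L$-bi-Lipschitz* on $O$ if $L^{-1}|x-x'|\le|f(x)-f(x')|\le L|x-x'|$ there. For a non-empty open set $O\subset M$, let
$$\Theta(O,L)=\mathrm{Leb}\{t\le T: X_t\text{ is }L\text{-bi-Lipschitz on }O\}.$$

**Theorem 5.1.** *Suppose Assumption 3.1 holds, and let $V$ be any target at finite LDDMM distance. In each case of Problem 3.1, the following hold for large $N$.*

1. *$cN\le-\log\mathbb E[w]\le CN$.*
2. *For each non-empty open $O\subset M$ there is $C_O$ such that, for all $L\ge1$,*
$$\mathbb Q\big(\Theta(O,L)\ge C_OL^{2\nu+2}/N\big)\le e^{-N}.$$
3. *$\mathbb Q\big(\sup_{t\le C/N}\|X_t-X_0\|_H\le c\big)\le2e^{-N}$.*

*In particular, no sequence of these laws with $N\to\infty$ converges weakly on $C([0,T];H)$.*

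*Proof.* Compare the bounds of Lemmas 5.2 and 5.4 below. See Appendix A.4 for full details. ∎

Part 2 shows that the failure is not confined to the ends of the time interval. It gives $\int_0^T\mathbb Q(X_t\in\mathcal K)\,dt\to0$ for every compact set $\mathcal K$ of $C^1$ immersions.

**Lemma 5.2.** *For large $N$, every $T'\in[T/2,T]$ and every probability measure $\mu'$ on $M$,*
$$\mathbb P\big(\|X_{T'}-V\|_{L^2(\mu')}\le\varepsilon_N\big)\ge e^{-CN}.$$

*Proof.* We construct a drift of energy $O(N)$ that shrinks the shape, expands it, and guides $O(N)$ of its coordinates to the target. See Appendix A.2. ∎

For the opposite bound, we use the fact that a point sliding along the moving shape behaves like a landmark with a drift. No estimate on the flow is needed at times when the point is not sliding.

**Lemma 5.3** (Sliding). *Let $\xi:M\to\mathbb R^d$ be $C^1$ and $\xi_t=\varphi_t\circ\xi$. Let $\Theta$ be the measure of the set of $t\le t_0$ at which $\xi_t$ is $L$-bi-Lipschitz on $O$. Let $\gamma_1,\dots,\gamma_k:[0,1]\to O$ be $C^1$ curves of speed at most $\ell$, whose images have mutual distances at least $r$, where $r\le1$. Then for $\delta>0$ and Borel $A\subset\mathbb R^{dk}$,*
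$$\mathbb P\big(\Theta\ge\delta,\ (\xi_{t_0}(\gamma_j(1)))_j\in A\big)^2\le\exp\Big(\frac{CkL^{2\nu+2}\ell^2}{r^{2\nu}\delta}\Big)\,\mathbb P\big((\xi_{t_0}(\gamma_j(0)))_j\in A\big).$$

*Proof.* Call $t$ good if $\xi_t$ is $L$-bi-Lipschitz on $O$. Let $\theta_t$ start at $0$ and grow at rate $1/\delta$ at good times, until it reaches $1$. Put $Y^j_t=\xi_t(\gamma_j(\theta_t))$. Since $\theta$ is adapted and Lipschitz, approximating it by step processes gives
$$dY_t^j=W(dt,Y_t^j)+v^j_t\,dt,\qquad v^j_t=(\xi_t\circ\gamma_j)'(\theta_t)\,\dot\theta_t.$$
At good times the points $Y^j_t$ are $r/L$ apart, and $|v^j_t|\le L\ell\dot\theta_t$. Lemma 4.2(i) gives an adapted field $u$ with $u_t(Y^j_t)=v_t^j$ and $\|u_t\|^2\le Ck(L/r)^{2\nu}L^2\ell^2\dot\theta_t^2$.

By pathwise uniqueness, $Y^j_t=\varphi_t^u(\xi(\gamma_j(0)))$. Moreover $\int\dot\theta_t^2\,dt\le1/\delta$, and $\theta_{t_0}=1$ on $\{\Theta\ge\delta\}$. Now apply (2). ∎

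As a consequence, paths that remain regular obey the Gaussian small ball bound.

**Lemma 5.4.** *Let $\mu'=\mu$, or let $\mu'=\mu_n$ with $n^{-1/m}\le\varepsilon$. For $L\ge1$ and $0<\delta\le T$,*
$$\mathbb P\big(\|X_T-V\|_{L^2(\mu')}\le\varepsilon,\ \Theta(O,L)\ge\delta\big)\le2\exp\Big(-c_O\Big(\frac{\sqrt\delta}{L^{\nu+1}\varepsilon}\Big)^{m/\nu}\Big).$$

*Proof.* Average Lemma 5.3 over random slides. See Appendix A.3. ∎

### 5.2 Exact landmark bridges

**Theorem 5.5.** *Under the hypotheses of Theorem 5.1,*
$$\log p_T(\mathbf x,\mathbf y)=\Big(\frac\nu m+\frac12\Big)\,dn\log n+O(n),$$
*and for large $n$,*
$$\mathbb Q_n\Big(\sup_{T-C/n\le t<T}\|z_t-\mathbf y\|_n\le c\Big)\le e^{-n}.$$
*Hence the landmark bridges, extended to $M$ as constants on Voronoi cells, have no weakly convergent subsequence on $C([0,T];H)$.*

*Proof.* We apply the next lemma on a final time interval of length of order $1/n$, and Lemmas 5.2 and 5.3 before it. See Appendix A.6. ∎

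We need the bounds of Aronson [1968] with constants that are only exponential in the dimension.

**Lemma 5.6.** *Let $\Gamma_t$ be the transition density of $\frac12\mathrm{div}(a\nabla)+b\cdot\nabla$ on $\mathbb R^D$. Here $a\in C^{2,\beta}$ is symmetric, $b\in C^{1,\beta}$, and $(a,b)=(I,0)$ outside a compact set. Suppose $\Lambda^{-1}\le a\le\Lambda$ and $t\sup|b|^2\le\Lambda D$. Then*
$$\Gamma_t(z,z')\le C^Dt^{-D/2}e^{-c|z-z'|^2/t},$$
*and $\Gamma_t(z,z')\ge C^{-D}t^{-D/2}$ when $|z-z'|^2\le Dt$. The constants depend only on $\Lambda$.*

*Proof.* The upper bound follows the method of Davies [1987]. The lower bound adapts the logarithmic functional of Nash [1958], using a moving weight. See Appendix A.5. ∎

### 5.3 Smooth kernels

Let $\mathcal S$ be the set of smooth embeddings of $M$ that are isotopic to the inclusion. It is an open subset of $C^\infty(M,\mathbb R^d)$. Let $\mathbb Q^V_\sigma$ be the conditioning (b) with target $V$. Let $\mathcal B_L$ be the event that $|D\varphi_t(x)|+|D\varphi_t(x)^{-1}|\le L$ for all $t\le T$ and $x\in M$.

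**Theorem 5.7.** *Suppose Assumption 3.2 holds. For every $V$ in a dense $G_\delta$ subset of $\mathcal S$,*
$$\liminf_{\sigma\to0}\mathbb Q_\sigma^V(\mathcal B_L)=0\qquad\text{for all }L.$$
*For these targets, the conditioned flows do not converge in law as continuous paths of $C^1$ diffeomorphisms.*

*Proof.* The mechanism here is magnification. Near any target there is another with a fine detail that is much cheaper to create on an enlarged copy of the shape. See Appendix A.7. ∎

## 6 Examples

**Brownian motion.** In the linear model $X_t=X_0+W_t|_M$, conditioning (b) converges to the Brownian bridge for every target in $H$. This is seen by diagonalising the covariance. The small ball exponent is $m/\nu$, and by (10) below the landmark log-likelihood is $(\nu/m)\,dn\log n+O(n)$. The differences in Theorems 5.1 and 5.5 are therefore due to the non-linearity.

**Outlines in the plane.** Take a closed curve and a Matérn covariance with $\nu=5/2$. The small ball exponent is $1/3$, against $2/5$ in the linear model. Condition a circle to return to within $\varepsilon$ of itself. Then, with probability tending to one, any fixed arc is $L$-bi-Lipschitz for a total time of only $O(L^7\varepsilon^{1/3})$.

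## 7 Conclusion, limitations and future work

For Sobolev kernels, neither vanishing observation noise nor refinement of landmarks defines a bridge between two shapes at finite LDDMM distance. For such data, the observation noise is a necessary part of the conditioned model.

The results concern given, parametrised targets. If the target is sampled from the model, bridges for nested landmarks converge almost surely, by martingale convergence. For smooth kernels we prove less than for Sobolev kernels: the target is generic, and the divergence concerns the Jacobian of the flow. We also do not prove that the degeneration takes the particular form of shrinking to a point. Identifying its form, and treating unparametrised shapes, remain open.

## A Proofs

### A.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* For an orthonormal basis $(h_i)$ of $\mathcal U$, the spectral formula gives
$$\sum_i\big(|h_i(x)|^2+|Dh_i(x)|^2\big)\le C,\qquad\sum_i|Dh_i(x)-Dh_i(x')|^2\le C|x-x'|^{4\beta}.$$
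Let $\theta$ be the first time at which $\sup_{B_\rho}|D\varphi_t-I|=1$. For $x,x'\in B_\rho$, let $\Delta$ be the $L^p(\mathbb P)$ norm of $\sup_{t\le\delta\wedge\theta}|D\varphi_t(x)-D\varphi_t(x')|$. The Burkholder–Davis–Gundy inequality, whose constant is $C\sqrt p$, gives
$$\Delta\le C\sqrt{p\delta}\,\big(|x-x'|^{2\beta}+\Delta\big).$$
It also bounds the corresponding norms of $\varphi_t(0)$ and $D\varphi_t(0)-I$ by $C\sqrt{p\delta}$.

Take $p=c/\delta$ with $c$ small, and absorb $\Delta$. The constants in Kolmogorov's criterion are uniform for large $p$. Hence $\sup_{t\le\delta\wedge\theta}\|\varphi_t-\mathrm{id}\|_{C^{1,\beta}(B_\rho)}$ has $L^p$ norm at most $C\sqrt c\le1/(2e)$. It exceeds $1/2$ with probability at most $e^{-p}$, and otherwise $\theta>\delta$.

For the second claim, divide $[0,b/N]$ into $k$ intervals of length at most $c/(2AN)$. Here $c$ is the constant for unit balls, and $k$ does not depend on $N$. By stationarity, the first claim applies to each increment on each member of a finite cover of $B_{\rho+k+1}$ by open unit balls. Outside an event of probability $Ce^{-2AN}$, all increments are within $1/2$ of the identity on all these balls. The chain rule and the inverse function theorem give $R$. ∎

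*Proof of Lemma 4.2.* (i) Let $v=\sum_jv_j\psi((\cdot-z_j)/r)$, where $\psi$ is smooth, is supported in $B_{1/3}$, and has $\psi(0)=1$. The supports are disjoint, so $f=v(r\,\cdot)$ satisfies $\|f\|_{H^s}^2\le\|f\|^2_{H^{\lceil s\rceil}}\le C\sum_j|v_j|^2$. By scaling, $\|v\|_{H^s}^2\le r^{d-2s}\|f\|^2_{H^s}$.

(ii) Fix an integer $q>\nu$. Let $Z_j$ be the union, over $i\le j$, of the points of $2^{-i}\mathbb Z^d$ within $q\sqrt d\,2^{-i}$ of $M\cup V(M)$. For $x\in M\cup V(M)$, tensor Lagrange interpolation gives bounded weights $\omega_z$, on $q^d$ points of $Z_j$ within $C2^{-j}$ of $x$, that reproduce polynomials of degree less than $q$ at $x$. The field $f=h-\Pi_jh$ vanishes on $Z_j$, and $\|f\|\le\|h\|$. Therefore
$$|f(x)|^2\le C\|h\|^2\int\Big|e^{i\xi\cdot x}-\sum_z\omega_ze^{i\xi\cdot z}\Big|^2S(\xi)\,d\xi\le C\|h\|^2\int\frac{\min(1,|2^{-j}\xi|^{2q})}{|\xi|^{2\nu+d}}\,d\xi\le C4^{-j\nu}\|h\|^2.\qquad∎$$

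### A.2 Proof of Lemma 5.2

It suffices to treat $N=2^{Jm}$ and to reach the radius $C\varepsilon_N$. Put $\tau=a/N$ and $T_1=T'-\tau$, where $a\in(0,1)$ is a small constant. The constants in Steps 1–3 do not depend on $a$.

**Step 1: shrinking.** For $t\le T_1$, let $\lambda_t=(1+\min(t,T_1-t)/\tau)^{-1/\beta}$. Then
$$\lambda_0=\lambda_{T_1}=1,\qquad\int_0^{T_1}\lambda_t^{2\beta}dt\le2\tau,\qquad\int_0^{T_1}(\dot\lambda_t/\lambda_t)^2dt\le C/\tau.\tag{5}$$
Let $o_t=\varphi_t(0)$ and $A_t=D\varphi_t(0)$. Choose $\zeta\in C_c^\infty$ equal to $1$ on $Y(M)$ for all $Y$ with $\|Y-\mathrm{id}\|\le\eta$, and put $\chi(x)=\zeta(x)x$.

The pair $(o_t,A_t)$ is a finite-dimensional diffusion that is elliptic near $(0,I)$. So there is $\pi_0>0$, independent of $N$ and $a$, such that with probability at least $\pi_0$,
$$\|o_t\zeta\|+\|(A_t-I)\chi\|<\eta/4\qquad\text{for all }t\le T_1.\tag{6}$$

Define the rescaled flow by
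$$d\tilde X_t=F(dt,\tilde X_t),\qquad \tilde X_0=\mathrm{id},\qquad F(dt,z)=\lambda_t^{-1}\big[W(dt,o_t+\lambda_tz)-W(dt,o_t)\big].$$
Its coefficients vanish at $0$ and are Lipschitz, uniformly in $\lambda$. By Kolmogorov's criterion there is a fixed $\rho$ such that, with probability at least $1-\pi_0/8$,
$$|\tilde X_t(x)|\le\rho\qquad\text{for all }t\le T_1,\ x\in M.\tag{7}$$

Take $\chi_\rho\in C_c^\infty$ with $\chi_\rho(z)=z$ on $B_\rho$. Use the drift $u_t=(\dot\lambda_t/\lambda_t)\chi_\rho(\cdot-o_t)$, which has energy at most $C/\tau$ by (5). On the event (7), we have $\varphi^u_t=o_t+\lambda_t\tilde X_t$ on $M$.

**Step 2: the shrunken shape receives little noise.** Define an operator on $\mathcal U$ by
$$R_th(z)=\zeta(z)\lambda_t^{-1}\big[h(o_t+\lambda_tz)-h(o_t)-\lambda_tDh(o_t)z\big].$$
We claim that $\|R_t\|\le C\lambda_t^\beta$. By translation we may take $o_t=0$. Split $h=h_1+h_2$ into the frequencies below and above $1/\lambda$.

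Scaling and the Cauchy–Schwarz inequality give
$$\|h_2(\lambda\,\cdot)\|+|h_2(0)|+\lambda|Dh_2(0)|\le C\lambda^\nu\|h\|,$$
so $\|R_th_2\|\le C\lambda^{\nu-1}\|h\|$. For $|\lambda\xi|\le1$, the function $\zeta(z)(e^{i\lambda\xi\cdot z}-1-i\lambda\xi\cdot z)$ has $H^s$ norm at most $C|\lambda\xi|^{1+\beta}$. Hence $\|R_th_1\|\le C\lambda^\beta\int|\xi|^{1+\beta}|\hat h|\le C\lambda^\beta\|h\|$. This proves the claim.

We approximate $\tilde X$ by $Y_t=\mathrm{id}+(A_t-I)\chi+e_t$, where
$$de_t=DW(dt,o_t)\,e_t+\Pi_J\big[(R_t\,dW_t)\circ Y_t\big],\qquad e_0=0.$$
This is an SDE in the range of $\Pi_J$. Its coefficients are Lipschitz, because $\Pi_Jh$ depends only on $h|_{Z_J}$. Stop it at the first time $\theta$ at which $\|e_t\|=\eta/4$ or the inequality in (6) fails.

By (3), the last coefficient has squared Hilbert–Schmidt norm at most $CN\lambda_t^{2\beta}$. Gronwall's lemma and (5) give $\mathbb E\|e_{\theta\wedge T_1}\|^2\le Ca$. For $x\in M$ and $t\le\theta$,
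$$dY_t(x)=F(dt,Y_t(x))-(1-\Pi_J)\big[(R_t\,dW_t)\circ Y_t\big](x).$$
By (4), the last term has quadratic variation at most $C4^{-J\nu}\lambda_t^{2\beta}dt$. Gronwall's lemma now gives
$$\mathbb E|\tilde X_{\theta\wedge T_1}(x)-Y_{\theta\wedge T_1}(x)|^2\le C4^{-J\nu}\tau\le C\varepsilon_N^2.$$

Let $\Omega_1$ be the event that $\theta>T_1$ and (7) holds. For small $a$, it has probability at least $3\pi_0/4$. On $\Omega_1$, the field $f=o_{T_1}\zeta+Y_{T_1}-\mathrm{id}$ satisfies $\|f\|\le\eta/2$, and
$$\mathbb E\big[|\varphi^u_{T_1}(x)-x-f(x)|^2;\Omega_1\big]\le C\varepsilon_N^2\qquad\text{for }x\in M.\tag{8}$$

**Step 3: guiding.** We condition on $\mathcal F_{T_1}$ and measure time from $T_1$, so that $t\in[0,\tau]$. Off $\Omega_1$ we put $u=0$. On $\Omega_1$, with $\Pi_{-1}=0$, let
$$P_j=\Pi_j-\Pi_{j-1},\qquad\delta_j=\tau4^{-(\nu+1)(J-j)},\qquad\Lambda_t=\sum_{j=0}^J\frac{P_j}{\tau-t+\delta_j}.$$
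Define new processes
$$Y_t=G_{t/\tau}+(1-t/\tau)f+e_t,\qquad de_t=-\Lambda_te_t\,dt+\mathbf 1_{t<\theta}\,\Pi_J[dW_t\circ Y_t],\qquad e_0=0.$$
Now $\theta$ is the first time at which $\|e_t\|=\eta/2$ or $\int_0^t\|\Lambda e\|^2=1/\tau$. Use the drift
$$u_t=\mathbf 1_{t<\theta}\big(\tau^{-1}\dot G_{t/\tau}-\tau^{-1}f-\Lambda_te_t\big)\circ Y_t^{-1}.$$
By (3), $\int_0^\tau\|u_t\|^2dt\le C/\tau$, and hence $\int_0^\tau\|u_t\|\,dt\le C$.

Variation of constants gives
$$P_je_t=(\tau-t+\delta_j)\int_0^{t\wedge\theta}\frac{P_j[dW_r\circ Y_r]}{\tau-r+\delta_j}.$$
We bound its norm using the rank of $P_j$, and its values on $M$ using (4):
$$\mathbb E\|P_je_t\|^2\le C2^{jm}(\tau-t+\delta_j),\qquad\mathbb E|P_je_\tau(x)|^2\le C4^{-j\nu}\delta_j\le C4^{-(J-j)}\varepsilon_N^2.$$
Summing over $j$ gives $\mathbb E|e_\tau(x)|^2\le C\varepsilon_N^2$ and
$$\mathbb E\int_0^\tau\|\Lambda_te_t\|^2dt\le C\sum_{j\le J}2^{jm}(1+J-j)\le CN.$$
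Since $\Lambda_t\ge0$, Itô's formula also gives $\mathbb E\|e_{\theta\wedge\tau}\|^2\le CN\tau$. Thus $\theta\le\tau$ has conditional probability at most $Ca$.

For $x\in M$ and $t\le\theta$,
$$dY_t(x)=W(dt,Y_t(x))+u_t(Y_t(x))\,dt-(1-\Pi_J)[dW_t\circ Y_t](x).$$
So the drift of $\Delta_t=|\varphi^u_{T_1+t}(x)-Y_t(x)|^2$ is at most $C(1+\|u_t\|)\Delta_t+C4^{-J\nu}$. Multiply $\Delta_t$ by $\exp(-C\int_0^t(1+\|u\|))$, which is bounded below, and use (8). This gives $\mathbb E[\Delta_{\theta\wedge\tau};\Omega_1]\le C\varepsilon_N^2$.

**Step 4: conclusion.** Fix $a$ so small that $\Omega_2=\Omega_1\cap\{\theta>\tau\}$ has probability at least $\pi_0/2$. Since $Y_\tau=g+e_\tau$, we have $\mathbb E[|\varphi^u_{T'}(x)-V(x)|^2;\Omega_2]\le C\varepsilon_N^2$ for all $x\in M$.

Integrate over $\mu'$. By Markov's inequality, $\|\varphi^u_{T'}-V\|_{L^2(\mu')}\le C\varepsilon_N$ with probability at least $\pi_0/4$. The total energy of $u$ is at most $CN$, so (2) finishes the proof. ∎

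### A.3 Proof of Lemma 5.4

Identify a part of $O$ with $[0,1]^m$ by a smooth chart. Let $q$ be a large constant, and put
$$\ell=q\varepsilon,\qquad r_0=\big(2L^{\nu+1}\ell\sqrt{T/\delta}\big)^{1/\nu}.$$
The constants $C$ below do not depend on $q$. If $r_0>1/2$, the claim is trivial for small $c_O$. Otherwise $r_0\ge r_0^\nu\ge2\ell$, and we choose an integer multiple $r$ of $\ell$ in $[r_0,2r_0]$.

Tile $[0,r\lfloor1/r\rfloor)^m$ by cubes of side $\ell$, and group them into classes modulo $r\mathbb Z^m$. Each class has $k=\lfloor1/r\rfloor^m$ cubes, with mutual distances at least $r/2$. For large $q$, each cube has $\mu'$-measure of order $\ell^m$.

Choose a class uniformly at random. Then choose $s_1,\dots,s_k$ independently, with $s_j$ distributed as $\mu'$ conditioned on the $j$th cube of the class. For $f\ge0$, the mean of $k^{-1}\sum_jf(s_j)$ is at most $C\int f\,d\mu'$. So if $\|X_T-V\|_{L^2(\mu')}\le\varepsilon$, then with probability at least $1/2$ over $s$,
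$$(X_T(s_j))_j\in A_s:=\Big\{z:\sum_j|z_j-V(s_j)|^2\le Ck\varepsilon^2\Big\}.$$

The map $V$ is bi-Lipschitz, and balls of radius $\rho\ge\varepsilon$ have $\mu'$-measure at most $C\rho^m$. Hence, for a fixed class and a fixed $z$,
$$\mathrm{Prob}_s(z\in A_s)\le e^{Ck}\prod_j\mathrm E_s\,e^{-|z_j-V(s_j)|^2/\varepsilon^2}\le(Cq^{-m})^k.$$

Apply Lemma 5.3 to the segments from the centres of the cubes to the points $s_j$, and average over $s$ using Jensen's inequality. By the choice of $r$, the exponent in that lemma is at most $Ck$. The probability $P$ in Lemma 5.4 therefore satisfies $(P/2)^2\le(Cq^{-m})^k$. Fixing $q$ large gives $P\le2e^{-k}$, and $k\ge cr_0^{-m}$. ∎

### A.4 Proof of Theorem 5.1

Let $\mu'=\mu$ in cases (a) and (b), and $\mu'=\mu_n$ in case (c). Put $Z=\|X_T-V\|_{L^2(\mu')}$. The weight is either $\mathbf 1\{Z\le\varepsilon_N\}$ or $\exp(-NZ^2/2\varepsilon_N^2)$. In case (c), $\varepsilon_N^2=\sigma_0N/n\ge n^{-2/m}$ for large $n$, so Lemma 5.4 applies.

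For $A\ge1$ we have
$$e^{-N/2}\mathbf 1\{Z\le\varepsilon_N\}\le w\le\mathbf 1\{Z\le A\varepsilon_N\}+e^{-A^2N/2}.$$
Lemma 5.2 gives $\mathbb E[w]\ge e^{-C_0N}$. Fix $A$ with $A^2/2\ge C_0+2$. Then every event $E$ satisfies
$$\mathbb Q(E)\le e^{C_0N}\,\mathbb P(E,\ Z\le A\varepsilon_N)+e^{-2N}.\tag{9}$$

*Part 1.* Lemma 4.1 gives $\mathbb P(\Theta(M,2)<1/N)\le e^{-cN}$. Lemma 5.4 gives $\mathbb P(Z\le A\varepsilon_N,\ \Theta(M,2)\ge1/N)\le2e^{-cN}$. Hence $\mathbb E[w]\le4e^{-cN}$.

*Part 2.* Take $\delta=C_OL^{2\nu+2}/N$. If $\delta>T$, there is nothing to prove. Otherwise Lemma 5.4, with $\varepsilon=A\varepsilon_N$, gives the bound $2\exp(-c_O(\sqrt{C_O}/A)^{m/\nu}N)$. Choose $C_O$ large and use (9).

*Part 3.* By Part 2 there is $b$ such that, with $\mathbb Q$-probability at least $1-e^{-N}$, some $X_t$ with $t\le b/N$ is not $2$-bi-Lipschitz. Since $\mathbb Q\le e^{C_0N}\mathbb P$, Lemma 4.1 gives $R$ such that, with $\mathbb Q$-probability at least $1-e^{-N}$, we have $\|X_t\|_{C^{1,\beta}(M)}\le R$ for all $t\le b/N$.

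This ball is compact in $C^1(M)$, so on it convergence in $H$ implies convergence in $C^1$. Maps that are $C^1$-close to $X_0$ are $2$-bi-Lipschitz. Hence $\|X_t-X_0\|_H>c$ for some $t\le b/N$.

Finally, compact subsets of $C([0,T];H)$ are equicontinuous, so their $\mathbb Q$-probability tends to zero. This excludes weak convergence along any sequence. ∎

### A.5 Proof of Lemma 5.6

**Upper bound.** Consider the class of equations
$$\partial_tf=\tfrac12\mathrm{div}(a\nabla f)+b_1\cdot\nabla f+\mathrm{div}(b_2f)+b_0f,\qquad|b_1|,\ |b_2|,\ |b_0|^{1/2}\le\kappa.$$
For a positive, rapidly decaying solution and $p=p(t)\ge2$, put $F=(f/\|f\|_p)^{p/2}$. Integration by parts and Young's inequality give
$$\frac d{dt}\log\|f\|_p\le\frac{\dot p}{p^2}\int F^2\log F^2-\frac{\|\nabla F\|_2^2}{2\Lambda p}+Cp\kappa^2.\tag{$*$}$$
The Euclidean logarithmic Sobolev inequality [Lieb and Loss, 2001, Theorem 8.14] implies that $\int F^2\log F^2\le\theta\|\nabla F\|_2^2-\frac D2\log\theta$ for all $\theta>0$.

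Choose $p(t)=2(1-t/t_0)^{-1/2}$ and $\theta=(t_0-t)/\Lambda$. The gradient terms cancel, and integration gives
$$\|f_{t_0}\|_\infty\le C^Dt_0^{-D/4}e^{C\kappa^2t_0}\|f_0\|_2.$$
The class is closed under adjoints, so its kernels are at most $C^Dt^{-D/2}e^{C\kappa^2t}$.

Conjugation by $e^{\alpha\cdot z}$ preserves the class and replaces $\kappa$ by $C(\kappa+|\alpha|)$. Optimising over $\alpha\in\mathbb R^D$ bounds every kernel in the class by
$$C^Dt^{-D/2}\exp\big(C\kappa^2t-c|z-z'|^2/t\big).$$

**Lower bound.** By scaling and translation, take $t=1$, $z'=0$, $|z|^2\le D$ and $|b|^2\le\Lambda D$. Let $f_t$ be either $\Gamma_t(z,\cdot)$ or $\Gamma_t(\cdot,0)$. Both solve equations of the class, with $b_0=0$ and $\kappa^2=\Lambda D$.

We first check that $\int f_t\ge C^{-D}$ for $t\le1$. The first function has mass one. By the Feynman–Kac formula, the second has mass $\mathbb E\exp(-\int_0^t\mathrm{div}\,b)$, taken along the diffusion with generator $\frac12\mathrm{div}(a\nabla)-b\cdot\nabla$. The same expectation with the opposite sign is the mass of a kernel of the class, with $b_1=-2b$ and $b_2=b$. It is therefore at most $C^D$, and the Cauchy–Schwarz inequality gives the claim.

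For $t\in[1/8,1/4]$ we have $f_t(x)\le C^De^{-c|x|^2}$. So half of the mass lies in a ball of radius $C\sqrt D$, which has volume at most $C^D$. Hence $C^{-D}\le\|f_t\|_2\le C^D$, and the density $f_t^2/\|f_t\|_2^2$ has second moment at most $CD$.

By $(*)$ with $p=2$, this density has Fisher information at most $CD$ at some time $t_1\in[1/8,1/4]$. Call it $\rho$. The moment bound gives $\int\rho\log\rho\ge-CD$, so
$$\int\rho\log f_{t_1}=\tfrac12\int\rho\log\rho+\log\|f_{t_1}\|_2\ge-CD.$$

Let $Z$ have density $\rho$, and let $Z'$ be an independent standard Gaussian vector. Put $Z_t=Z\cos\theta_t+Z'\sin\theta_t$, where $\theta_t$ goes linearly from $0$ to $\pi/2$ on $[t_1,1/2]$. Then $\mathbb E|\dot Z_t|^2\le CD$. Convolution decreases Fisher information, so the density $\rho_t$ of $Z_t$ satisfies
$$I(\rho_t)\le\min\big(I(\rho)/\cos^2\theta_t,\ D/\sin^2\theta_t\big)\le CD.$$

Let $\psi=\log f$. Integrating by parts and completing the square in $\nabla\psi$, we get
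$$\begin{aligned}\frac d{dt}\mathbb E\psi_t(Z_t)&=\mathbb E\Big[\tfrac12a\nabla\psi\cdot\nabla\psi+\nabla\psi\cdot\big(\dot Z_t+b_1+b_2-\tfrac12a\nabla\log\rho_t\big)-b_2\cdot\nabla\log\rho_t\Big]\\&\ge-C\big(\mathbb E|\dot Z_t|^2+I(\rho_t)+\kappa^2\big)\ge-CD.\end{aligned}$$
To justify the integrated inequality, insert the square of a cut-off function and let its radius tend to infinity. The extra terms are absorbed by the square or vanish, since $\psi$ grows at most quadratically by the classical bounds of Aronson [1968].

Thus $\mathbb E\log f_{1/2}(Z')\ge-CD$ for both choices of $f$. The standard Gaussian density is at most one, so Jensen's inequality gives
$$\log\Gamma_1(z,0)\ge\log\mathbb E\big[\Gamma_{1/2}(z,Z')\,\Gamma_{1/2}(Z',0)\big]\ge-CD.\qquad∎$$

### A.6 Proof of Theorem 5.5

**Step 1: geometry near the target.** Let $D=dn$ and $\mathbf K(z)=[K(z_i-z_j)I_d]_{i,j}$. Define
$$|v|_z=|\mathbf K(z)^{-1/2}v|=\min\{\|h\|:h(z_j)=v_j\text{ for all }j\}.$$
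Let $\alpha_1\ge\dots\ge\alpha_D$ be the singular values of evaluation at $\mathbf y$, as a map from $\mathcal U$ to $(\mathbb R^D,\|\cdot\|_n)$. The eigenvalues of $\mathbf K(\mathbf y)$ are $n\alpha_k^2$.

Lemma 4.2(i) gives $|v|_{\mathbf y}\le C\|v\|_n/\varepsilon_n$, so $\alpha_k\ge c\varepsilon_n$. By (4), the sum of $\alpha_k^2$ over $k>\operatorname{rank}\Pi_j$ is at most $C4^{-j\nu}$, so $\alpha_k\le Ck^{-1/2-\nu/m}$. Stirling's formula gives
$$\prod_k\alpha_k=\varepsilon_n^De^{O(n)},\qquad\det\mathbf K(\mathbf y)^{1/2}=n^{-D\nu/m}e^{O(n)}.\tag{10}$$
Let $\mathcal E=\{z:|z-\mathbf y|_{\mathbf y}<\eta/2\}$. All semi-axes of this ellipsoid are at least $c\varepsilon_n$ in the norm $\|\cdot\|_n$. By (10) and a volume comparison, it is covered by $e^{Cn}$ balls of radius $\varepsilon_n$ in that norm.

If $|z-\mathbf y|_{\mathbf y}\le\eta$, then $z=(\mathrm{id}+h)(\mathbf y)$ with $\|h\|\le\eta$. By (3), the norms $|\cdot|_z$ and $|\cdot|_{\mathbf y}$ are then comparable, uniformly in $n$.

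The generator of the landmarks is $\frac12\mathrm{div}(\mathbf K\nabla)+b\cdot\nabla$. Here $b(z)$ is the field $-\frac12\sum_i(\nabla K)(z_i-\cdot)$ evaluated at the landmarks. Since $\nabla K\in\mathcal U$, we have $|b(z)|_z\le Cn$.

We work in the coordinates $\mathbf K(\mathbf y)^{-1/2}(z-\mathbf y)$, in which the density is $\hat p=p\det\mathbf K(\mathbf y)^{1/2}$. Outside $\mathcal E$, we blend the coefficients with $(I,0)$ by a cut-off. The resulting density $\Gamma_t$ satisfies Lemma 5.6 for $t\le1/n$, with $\Lambda$ independent of $n$.

**Step 2: the likelihood.** Let $\tau=a/n$ with $a$ small. Until $a$ is fixed, constants do not depend on it. By Lemma 5.6,
$$\Gamma_*:=\sup\{\Gamma_t(z,z'):t\le\tau,\ |z-z'|_{\mathbf y}\ge\eta/8\}\le C^D\tau^{-D/2}e^{-cn/a}.$$
We claim that, for every configuration $z$,
$$|\hat p_\tau(z,\mathbf y)-\mathbf 1_{\mathcal E}(z)\,\Gamma_\tau(z,\mathbf y)|\le2\Gamma_*.\tag{11}$$

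The two diffusions have the same density $\Gamma^{\mathcal E}$ when killed on leaving $\mathcal E$. Consider end points within $\eta/8$ of $\mathbf y$. By the strong Markov property, $0\le\mathbf 1_{\mathcal E}\Gamma_\tau-\Gamma^{\mathcal E}_\tau\le\Gamma_*$.

Let $S_k$ be the time of the $k$th passage of the landmarks from $\mathcal E^c$ to $\{|z-\mathbf y|_{\mathbf y}\le\eta/4\}$. Decomposing at the last such time gives
$$0\le\hat p_\tau-\Gamma_\tau^{\mathcal E}\le\Gamma_*\sum_{k\ge1}\mathbb P_z(S_k<\tau).$$
The landmarks form a martingale. By Doob's inequality, they leave $\mathcal E$ within time $\tau$ of $S_k$ with conditional probability at most $CD\tau\le1/2$. So the sum is at most $2$, and continuity in the end point gives (11).

If $\|z-\mathbf y\|_n\le c\sqrt a\,\varepsilon_n$, then $|z-\mathbf y|_{\mathbf y}^2\le D\tau$. For small $a$, Lemma 5.6 and (11) then give $\hat p_\tau(z,\mathbf y)\ge C^{-D}\tau^{-D/2}$. By Lemma 5.2, $z_{T-\tau}$ lies in this set with probability at least $\exp(-Ca^{-m/(2\nu+m)}n)$. The Chapman–Kolmogorov equation gives
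$$\exp\big(-Ca^{-m/(2\nu+m)}n\big)\le\tau^{D/2}\,\hat p_T(\mathbf x,\mathbf y)\le C^D.$$

Since $m/(2\nu+m)<1$, we can fix $a$ so small that $2\Gamma_*\le e^{-2n}\hat p_T(\mathbf x,\mathbf y)$. The last display and (10) prove the formula for $\log p_T$. By (11), we also have
$$\mathbb Q_n(E)\le e^{C_1n}\,\mathbb P(E,\ z_{T-\tau}\in\mathcal E)+e^{-2n}\qquad\text{for }E\in\mathcal F_{T-\tau}.\tag{12}$$

**Step 3: the jump.** We choose a large constant $q$ and then a small constant $c_0$. Let $\delta=q^2/n$, $t_2=T-\tau$ and $t_1=t_2-\delta$. Let $E$ be the event that $\|z_t-\mathbf y\|_n\le c_0$ on $[t_1,t_2]$. Call an event negligible if its probability is at most $e^{-(C_1+2)n}$.

If $z_{t_2}\in\mathcal E$, then $z_{t_2}$ is the image of $\mathbf x$ under a map $(\mathrm{id}+h)\circ g$ that is bounded in $C^{1,\beta}(M)$. Apply Lemma 4.1 to the inverse of the increment over $[t_1,t_2]$. Outside a negligible event, $z_{t_1}=\xi(\mathbf x)$ for some $\xi$ with $\|\xi\|_{C^{1,\beta}(M)}\le R$.

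The existence of such a $\xi$ depends only on $z_{t_1}$. By the Markov property we may therefore fix $\xi$ and restart with $\xi_t=\varphi_t\circ\xi$. After removing a second negligible event by Lemma 4.1, it remains to bound the probability of
$$E'=\big\{\xi_\delta(\mathbf x)\in\mathcal E,\ \text{ and }\ \|\xi_t-V\|_n\le c_0,\ \|\xi_t\|_{C^{1,\beta}(M)}\le R'\ \text{ for all }t\le\delta\big\}.$$
Here $R'$ depends on $q$, but not on $c_0$ or $n$. By compactness and quasi-uniformity, if $c_0$ is small and $n$ is large, then $\mathrm{Lip}(\xi_t-V)\le1/q$ on $E'$. For large $q$, the maps $\xi_t$ are then $L$-bi-Lipschitz, with $L$ depending only on $V$.

Choose unit speed curves $\gamma_j:[0,q\varepsilon_n]\to M$ that start at $x_j$ and are $2$-bi-Lipschitz. Since $\varepsilon_n=o(n^{-1/m})$, their images are $cn^{-1/m}$ apart. Let $\mathcal E^+$ be the closed $\varepsilon_n$-neighbourhood of $\mathcal E$ in $\|\cdot\|_n$. For $s\in[0,q\varepsilon_n]^n$, put
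$$A_s=\big(V(\gamma_j(s_j))-V(x_j)\big)_j+\mathcal E^+.$$
On $E'$, the Lipschitz bound gives $(\xi_\delta(\gamma_j(s_j)))_j\in A_s$ for every $s$.

By the covering in Step 1, for fixed $z$ the set $\{s:z\in A_s\}$ is a union of $e^{Cn}$ sets of Euclidean diameter at most $C\sqrt n\,\varepsilon_n$. It therefore fills a fraction at most $(C/q)^n$ of the cube.

Apply Lemma 5.3 and average over $s$. Its exponent is at most $Cn\,q^2\varepsilon_n^2n^{2\nu/m}/\delta=Cn$. Hence $\mathbb P(E')^2\le(C/q)^n$, with $C$ independent of $q$. For large $q$ the event $E'$ is negligible, and (12) gives $\mathbb Q_n(E)\le4e^{-2n}\le e^{-n}$.

For functions that are constant on Voronoi cells, $\|\cdot\|_H$ and $\|\cdot\|_n$ are comparable. The last claim of the theorem follows by equicontinuity, as in Appendix A.4. ∎

### A.7 Proof of Theorem 5.7

We use three facts about flows with smooth kernels.

**(F1)** The law of $\varphi_t$ is invariant under conjugation by translations and under inversion. The latter holds because $\nabla K(0)=0$, so that (1) is also a Stratonovich equation without drift. As $a\to0$, the field $(\varphi_{a^2}-\mathrm{id})/a$ converges in law to $W_1$ in every $C^R(B_\rho)$. See Kunita [1990, Chapters 4 and 5].

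**(F2)** Let $F$ be the time-one flow of a smooth, compactly supported, time-dependent field. Fix $R,\rho,\eta$. For small $t$ and all $\delta\in(0,1)$, there is a diffeomorphism $F'$ with
$$\|F'-F\|_{C^R(B_\rho)}\le\eta,\qquad\mathbb P\Big(\sup_{B_\rho}|\varphi_t-F'|\le\delta\Big)\ge\exp\big(-C/t-C\delta^{-d/R}\big).$$
Indeed, $S>0$ makes $\mathcal U$ dense in $C^R$ on every ball. So $F$ is approximated by the flow of a piecewise constant path in $\mathcal U$. Run this path as a drift in time $t$. As $t\to0$, the resulting flow converges in probability to the deterministic one, as in Budhiraja et al. [2010]. By (2), $\|\varphi_t-F\|_{C^R(B_\rho)}\le\eta$ with probability at least $e^{-C/t}$.

A bounded subset of $C^R(B_\rho)$ is a union of $\exp(C\delta^{-d/R})$ sets of uniform diameter $\delta$ [Kolmogorov and Tikhomirov, 1959]. Choose $F'$ in the most likely of these sets.

**(F3)** For all $L$ and $r$ there are $c,C$ with $\mathbb P(\mathcal B_L,\ \|X_T\|_{C^r(M)}\ge\lambda)\le C\exp(-\lambda^c)$.

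To see this, stop the flow when the bound in $\mathcal B_L$ first fails. For $x\in M$ and $|\alpha|\ge2$, apply Itô's formula to $D\varphi_t(x)^{-1}\partial^\alpha\varphi_t(x)$. The terms containing $\partial^\alpha\varphi_t$ cancel, and the remaining coefficients are bounded by a polynomial in the derivatives of lower order. By induction and the Burkholder–Davis–Gundy inequality, each stopped derivative has $L^p$ norm at most $(Cp)^C$. Sobolev embedding on $M$ and Markov's inequality give (F3).

For an integer $L$, the set
$$\mathcal O_L=\{V\in\mathcal S:\mathbb Q^V_\sigma(\mathcal B_L)<1/L\text{ for some }\sigma<1/L\}$$
is open. By Baire's theorem it suffices to prove that it is dense. Fix $V\in\mathcal S$, $k\ge1$ and a small $\eta>0$. By isotopy extension, $V=g|_M$ for a map $g$ as in (F2). We find an element of $\mathcal O_L$ within $C\eta$ of $V$ in $C^k(M)$.

**Step 1: magnification.** Translate so that $0\in M$, and take $\rho>4$ with $M\subset B_\rho$. Choose a radial map $F$ as in (F2), with $F(z)=2z$ near $0$ and $F(B_{\rho+3})\subset B_{\rho-3}$.

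The constant $C_1$ below depends only on $F$ and $k$. Put $\kappa=(k+2)C_1$, and fix an integer $r$ with $r\log(3/2)>2\kappa+1$. For a large integer $j$, let
$$a=e^{-\kappa j},\qquad\varepsilon=a^{2m+4},\qquad\sigma=\varepsilon^2e^{-2j},\qquad\delta=\sqrt\sigma\,e^{-C_1j}.$$
An integer $R\ge k+2$ is chosen last. Constants $C$ may depend on it, but not on $j$.

Fix a small $t_0<T/2$, and put $t=(T-t_0-a^2)/(2j)$. Applying (F2) on $B_{\rho+3}$ gives maps $F_j$ near $F$ and $g_j$ near $g$ in $C^R$, such that $\varphi_t$ is $\delta$-close to $F_j$, and $\varphi_{t_0}$ to $g_j$, each with probability at least
$$\pi_j=\exp(-C\delta^{-d/R}).$$
The map $F_j$ has a fixed point near $0$. By (F1) we may conjugate by a small translation, and assume that $F_j(0)=0$ and that these bounds hold on $B_{\rho+2}$. Taking $F_j$ close enough to $F$, we have $F_j(B_{\rho+2})\subset B_{\rho-2}$, and $|F_j(z)|\ge\frac32|z|$ on a fixed ball $B_{\rho_0}$.

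Let $\Phi$ be the $j$-fold iterate of $F_j$. By the chain rule, $\Phi|_{B_{\rho+2}}$ and its inverse have $C^{k+1}$ norm at most $e^{C_1j}$. Moreover, $\Phi(B_{\rho+1})$ contains the $e^{-C_1j}$-neighbourhood of $\Phi(M)$.

**Step 2: a fine detail.** Let $\gamma$ be a smooth embedded curve in $M$ with $\gamma(0)=0$. For $0\le i\le r$, let $\theta_i$ be the first parameter at which $z_i=\Phi(\gamma(\theta_i))$ has norm $i\rho_0/r$. Since $F_j$ is expanding on $B_{\rho_0}$, these exist for large $j$, and $\theta_r\le C(2/3)^j$.

Choose weights with $\max_i|\omega_i|=1$ such that $\sum_i\omega_iP(\theta_i)=0$ for all polynomials $P$ of degree less than $r$. By Taylor's theorem, $\mathcal L(f)=\sum_i\omega_if(\gamma(\theta_i))$ satisfies
$$|\mathcal L(f)|\le C(2/3)^{rj}\|f\|_{C^r(M)}.\tag{13}$$

Let $\Psi=g_j\circ\Phi^{-1}$. For $\psi=\mathrm{id}+ah$ with $\|h\|_{C^R(B_\rho)}\le C$, put $V_\psi=\Psi\circ\psi\circ\Phi|_M$. Then
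$$\|V_\psi-g_j\|_{C^k(M)}\le Cae^{(k+1)C_1j}\to0,\qquad\mathcal L(V_\psi)=\mathcal L(g_j)+a\sum_i\omega_iD\Psi(z_i)h(z_i)+O(a^2e^{C_1j}).$$
The sum is a linear function of $(h(z_i))_i$ of norm at least $ce^{-C_1j}$. The points $z_i$ are bounded and $\rho_0/r$ apart, so the Gaussian vector $(W_1(z_i))_i$ is non-degenerate, uniformly in $j$.

Take $\psi=\varphi_{a^2}$. By (F1), for large $j$ the following hold with probability at least $1/2$:
$$\|h\|_{C^R(B_\rho)}\le C,\qquad|\mathcal L(V_\psi)|\ge cae^{-C_1j}-Ca^2e^{C_1j}\ge a^2.$$
The covering argument in (F2) gives a map $\psi_j$ with these two properties, such that $\varphi_{a^2}$ is $\delta$-close to it on $B_\rho$ with probability at least $\pi_j$. Put $V_j=V_{\psi_j}$. It is smooth and within $C\eta$ of $V$ in $C^k(M)$, where this $C$ depends only on $M$ and $k$. Hence $V_j\in\mathcal S$.

**Step 3: comparison.** Write $\varphi_T$ as a composition of independent increments. There are $j$ of length $t$, then one of length $a^2$, then $j$ of length $t$, and finally one of length $t_0$. We require:

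- the first $j$ increments to be $\delta$-close to $F_j$;
- the next increment to be $\delta$-close to $\psi_j$;
- the inverses of the following $j$ increments to be $\delta$-close to $F_j$;
- the last increment to be $\delta$-close to $g_j$.

By (F1), this event has probability at least $\pi_j^{2j+2}$. Each step turns an error $\Delta$ into one of at most $C(\Delta+\delta)$, and in the $2j$ steps of length $t$ this $C$ depends only on $F$. For the inverted steps we use Brouwer's theorem: a continuous map that is $\delta$-close to $F_j$ takes every value within $\Delta$ of $F_j(z)$ on the ball of radius $C(\Delta+\delta)$ about $z$.

Hence $\sup_M|X_T-V_j|\le C\delta e^{C_1j}=C\sqrt\sigma$ on this event. For the target $V_j$, this gives $\mathbb E[w]\ge c\,\pi_j^{2j+2}$.

Now suppose that $\mathcal B_L$ holds and $\|X_T-V_j\|_H\le\varepsilon$. The map $X_T-V_j$ has a bounded Lipschitz constant, so $\sup_M|X_T-V_j|\le C\varepsilon^{2/(m+2)}=Ca^4$. Thus $|\mathcal L(X_T)|\ge a^2/2$, and (13) gives $\|X_T\|_{C^r(M)}\ge e^j$. By (F3),
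$$\mathbb Q_\sigma^{V_j}(\mathcal B_L)\le C\Big(\exp(-e^{cj})+\exp(-e^{2j}/2)\Big)\exp\big(Cj\,\delta^{-d/R}\big).$$
Here $\delta=e^{-Aj}$ for a constant $A$, and neither $A$ nor $c$ depends on $R$. Choose $R$ with $Ad/R<\min(c,2)$. The right side then tends to zero, so $V_j\in\mathcal O_L$ for large $j$. ∎
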